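\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Open Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CK}{\mathrm{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}

\title{Real-Time Compression Characterizes the Effective Two-Dimensional Shifts That Are Sofic in Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a shift on $\Z^2$ \emph{sofic in measure} if it has the same measures of maximal entropy as some sofic shift. We prove that an effective subshift of a sofic shift is sofic in measure whenever the two shifts have equal entropy. This gives a necessary and sufficient condition in terms of compression with bounded resources: an effective shift is sofic in measure if and only if a set of Wang tiles, used as a real-time decompressor, generates its typical patterns at the rate of its entropy. For zero entropy the programs have length $O(n)$, which matches the necessary condition of Destombes and Romashchenko. We also show that all effective subshifts of a sofic shift $X$ are sofic in measure if and only if $X$ has zero entropy. The words ``in measure'' cannot be dropped from these statements.
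\end{abstract}

\section{Introduction}

A basic question of symbolic dynamics is which global laws can be imposed by local rules. The laws are represented by \emph{shifts}, the sets of colorings of a lattice that avoid a given family of finite patterns. We deal with three classes of shifts:
\begin{itemize}
\item \emph{shifts of finite type} (SFTs), for which the family can be taken finite;
\item \emph{sofic} shifts, which are the letter-to-letter images of SFTs;
\item \emph{effective} shifts, for which the family can be enumerated by an algorithm.
\end{itemize}
Every sofic shift is effective. On $\Z$, the theory of finite automata tells us which effective shifts are sofic. On $\Z^2$ no comparable answer is known.

The classical proofs of non-soficness show that an $n\times n$ pattern must share more than $O(n)$ bits with its exterior \cite{pavlov,km}. Destombes and Romashchenko \cite{dr}, building on \cite{dls}, found a second obstacle. A pattern may contain very little information, and yet there may be no time to unfold it from a short description. They asked whether resource-bounded Kolmogorov complexity can also give \emph{sufficient} conditions for soficness.

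\bigskip
\noindent\textbf{Effective subshifts of sofic shifts.} Several of the main soficness theorems have a common form: all effective subshifts of one particular sofic shift are sofic.

\begin{example}[constant columns and sparse configurations]\label{ex:known}
Aubrun and Sablik \cite{as} and Durand, Romashchenko and Shen \cite{drs}, improving on Hochman \cite{hochman}, proved this for the shift of all configurations with constant columns. Westrick \cite{westrick} proved it for seas of squares of distinct sizes. Destombes \cite{destombes} proved it for binary configurations with $O(n^{\alpha})$ ones in each $n\times n$ square, where $\alpha<1$.
\end{example}

Callard, Guillon, Paviet Salomon and Vanier \cite{cgpv} recently derived these theorems from one criterion. It applies to shifts generated by a hierarchy of substitutions whose letters are short and are processed quickly. All these proofs rely on the structure of the configurations to deliver every small pattern to a place where there is time to examine it. It is not clear how to do this even in the following simple situation.

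\begin{example}[cellular automata]\label{ex:ca}
Take an effective shift on $\Z$ that is mapped onto itself by a cellular automaton. The space-time diagrams with all rows in this shift form an effective shift on $\Z^2$. Each $n\times n$ pattern is computed from $O(n)$ letters in $n$ parallel steps, so neither obstacle is visible on a square. However, a forbidden word can appear in one row and vanish in the next. So it is not enough to examine a sparse set of rows, as one does for constant columns.
\end{example}

In this paper we prove a theorem of this form for \emph{every} ambient sofic shift. The price is that we compare shifts through their typical configurations.

\begin{definition}\label{d:measure}
A shift is \emph{sofic in measure} if it has the same measures of maximal entropy as some sofic shift. A pattern is \emph{typical} for a shift if it has positive probability under one of its measures of maximal entropy.
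\end{definition}

For zero entropy, which covers Examples~\ref{ex:known} and~\ref{ex:ca}, the definition asks for equality of the sets of \emph{all} invariant measures. It ignores obstacles that live on null sets, such as the single mirror line in \cite[Example~1]{dr}. It does not ignore the computational obstacle.

\begin{example}[patterns that are slow to decompress]\label{ex:deep}
By \cite[Theorem~4]{dr}, there is an effective shift whose $n\times n$ patterns have Kolmogorov complexity $O(\log n)$ but require programs of length $\Omega(n^{3/2})$ when the time is limited to $2^{n^3}$. We will see that this shift is not sofic in measure.
\end{example}

Our main result (Theorem~\ref{th:main}) says that an effective subshift $Y$ of a sofic shift $X$ on $\Z^2$ is sofic in measure as soon as $Y$ and $X$ have the same entropy. If $X$ has zero entropy, it applies to all effective subshifts, including those of Example~\ref{ex:ca}. Every sofic shift of positive entropy, in contrast, has an effective subshift that is not sofic in measure (Theorem~\ref{th:dichotomy}).

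It follows that the local rules need not \emph{recognize} the patterns of $Y$. It is enough that they \emph{compress} them, that is, generate them along with not too many others. We obtain in this way a condition that is both necessary and sufficient for an effective shift to be sofic in measure (Theorem~\ref{th:criterion}).

The proof replaces the examination of all patterns by spot checks. Their positions are obtained by hashing a one-dimensional sequence of high Kolmogorov complexity. The contour of a large square in a tiling carries fewer bits than the part of this sequence that crosses the square, so it cannot predict the checks. A configuration can then hide a positive density of errors only by giving up some freedom inside the contour, and this costs entropy.

\begin{remark}
We answer the question of \cite{dr} for soficness in measure, not for exact soficness. The theorems of Example~\ref{ex:known} and of \cite{cgpv} have a stronger conclusion than ours in the cases they cover, and we use the theorem on constant columns as a tool. In our generality the exact conclusion is false (Example~\ref{ex:null}).
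\end{remark}

Section~\ref{s:prelim} collects definitions and the known theorems that we use. Section~\ref{s:main} proves the main result. In Section~\ref{s:decompressors} we deduce the criterion and discuss its limits. The two appendices contain the tiling construction that carries out the spot checks and the proof of Theorem~\ref{th:dichotomy}.

\section{Preliminaries}\label{s:prelim}

\paragraph{Shift spaces and tilings}
Unless stated otherwise, shifts are non-empty subsets of $A^{\Z^2}$ for a finite alphabet $A$. A pattern is \emph{admissible} in a shift $X$ if it occurs in a configuration of $X$. Let $p_X(n)$ be the number of admissible $n\times n$ patterns. The \emph{entropy} of $X$ is
\[
h(X)=\lim_n n^{-2}\log p_X(n)=\inf_n n^{-2}\log p_X(n).
\]
Logarithms are binary. A pattern is \emph{$w$-free} if the pattern $w$ does not occur in it.

A \emph{Wang tile} is a unit square with colored sides. In a \emph{tiling}, adjacent tiles agree on their common side. A shift is sofic if and only if it has the form $\pi(\Omega)$, where $\Omega$ is the set of tilings of the plane by a finite tile set $\tau$, and $\pi:\tau\to A$ is applied at every site. Products, intersections and letter-to-letter images of sofic shifts are sofic.

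We encode each color by $c\ge1$ bits. A \emph{contour of size $n$} is a coloring of the $4n$ boundary sides of an $n\times n$ square, so it takes $4cn$ bits. A \emph{filling} of a contour is a tiling of the square with these boundary colors. The $\pi$-images of the fillings are the \emph{outputs} of the contour. If we replace the contents of a square in a tiling by another filling of its contour, we get a tiling again.

\paragraph{Measures}
All measures are translation-invariant Borel probability measures. We use the following standard facts (see \cite{keller} for background). The entropy $h(\mu)$ is the infimum of $H_n/n^2$, where $H_n$ is the Shannon entropy of the random $n\times n$ pattern. The maximum of $h(\mu)$ over the measures on $X$ is attained and equals $h(X)$. The entropy of a measure is the average entropy of its ergodic components. Every measure on a letter-to-letter image of a shift lifts to that shift.

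If $\mathcal P_n$ is a set of $n\times n$ patterns, then $H_n\le 1+\log|\mathcal P_n|+(1-\mu(\mathcal P_n))\,n^2\log|A|$. Hence
\begin{equation}\label{eq:typical}
\mu(\mathcal P_n)\to1\quad\Longrightarrow\quad\log|\mathcal P_n|\ge(h(\mu)-o(1))\,n^2 .
\end{equation}

\paragraph{Computability and Kolmogorov complexity}
Fix an optimal multi-tape Turing machine. We write $\CK(x)$ for the length of a shortest program that prints $x$, and $\CK^T(x)$ for the length of a shortest program that does so in at most $T$ steps. We rely on three known theorems.

\begin{theorem}[\cite{as,drs}]\label{th:columns}
If $E$ is an effective shift on $\Z$, then the configurations $(i,j)\mapsto a_i$ with $a\in E$ form a sofic shift on $\Z^2$.
\end{theorem}

\begin{theorem}[\cite{mozes}; see \cite{drs} for this form]\label{th:mozes}
Let $\sigma$ be a substitution that replaces each letter by a $2\times2$ block. Consider the configurations $x_0$ for which there are $x_1,x_2,\ldots$ such that each $x_r$ is a translate of $\sigma(x_{r+1})$. They form a sofic shift.
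\end{theorem}

\begin{theorem}[\cite{dls,ru}]\label{th:levin}
For every $\theta<1$ there is a bi-infinite binary sequence in which every sufficiently long factor $u$ satisfies $\CK(u)\ge\theta|u|$.
\end{theorem}

\section{An effective subshift of full entropy in a sofic shift is sofic in measure}\label{s:main}

\begin{theorem}\label{th:main}
Let $X$ be a sofic shift on $\Z^2$, and let $Y\subseteq X$ be an effective shift with $h(Y)=h(X)$. Then there is a sofic shift $Z\subseteq X$ whose measures of maximal entropy are exactly those of $Y$. If $h(X)=0$, we can also require $Y\subseteq Z$.
\end{theorem}

For zero entropy the conclusion has a combinatorial meaning. Recall that a configuration is \emph{quasiperiodic} if each of its finite patterns occurs in all its sufficiently large squares.

\begin{corollary}\label{c:zero}
Let $Y$ be an effective subshift of a sofic shift of zero entropy. Then there is a sofic shift $Z\supseteq Y$ such that
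\begin{itemize}
\item[(i)] $Z$ and $Y$ have the same invariant measures;
\item[(ii)] each pattern that is not admissible in $Y$ occurs $o(n^2)$ times in the admissible $n\times n$ patterns of $Z$, uniformly over these patterns;
\item[(iii)] $Z$ and $Y$ have the same quasiperiodic configurations.
\end{itemize}
\end{corollary}
\begin{proof}
All measures involved have zero entropy, so (i) is Theorem~\ref{th:main}. If (ii) failed for a pattern $w$, a limit of empirical distributions would be a measure on $Z$ giving $w$ positive probability, contrary to (i). Every pattern of a quasiperiodic configuration has positive density, so (iii) follows from (ii).
\end{proof}

For the rest of this section we fix a presentation $X=\pi(\Omega)$ by a tile set $\tau$. We need four lemmas. The first two use an exchange argument that is familiar from the study of measures of maximal entropy; compare \cite{bs,gp}.

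\begin{lemma}[recognizable exchanges increase entropy]\label{l:exchange}
Fix an integer $N\ge1$ and real numbers $\rho>0$ and $h'\ge0$. For all large $n$, let $\mathcal P_n$ be a set of $n\times n$ patterns with $\log|\mathcal P_n|\ge(h'-o(1))n^2$. Suppose that to each $P\in\mathcal P_n$ we have attached
\begin{itemize}
\item a tiling in $\Omega$ whose image on the $n\times n$ window is $P$;
\item at least $\rho n^2$ disjoint $N\times N$ squares in the window, each with a new filling of its contour;
\item a label from a set of size $2^{o(n^2)}$.
\end{itemize}
Suppose that, whichever of these squares we refill, the set of refilled squares is a function of the label and of the resulting pattern over $A$. Then $h(X)>h'$.
\end{lemma}
\begin{proof}
Keep exactly $q=\lfloor\rho n^2\rfloor$ squares for each $P$. Put $B=|A|^{N^2}$ and $j=\lfloor q/(2B)\rfloor$. Refilling $j$ of the squares gives a pattern admissible in $X$. From this pattern, the label, and the old letters in the refilled squares, we recover $P$ and the set of refilled squares. Therefore
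\[
p_X(n)\,2^{o(n^2)}B^j\ \ge\ |\mathcal P_n|\binom qj\ \ge\ |\mathcal P_n|\,(2B)^j .
\]
Since $j\ge\delta n^2$ for a constant $\delta>0$ and all large $n$, we get $h(X)\ge h'+\delta$.
\end{proof}

\begin{lemma}\label{l:saturation}
Let $\nu$ be a measure on $\Omega$ whose image $\mu$ has entropy $h(X)$, and let $\gamma$ be a contour of positive $\nu$-probability. Then every output of $\gamma$ has positive $\mu$-probability. If $h(X)=0$, then $\gamma$ has only one output.
\end{lemma}
\begin{proof}
Let $N$ be the size of $\gamma$, and suppose that an output $P^*$ has probability zero. Passing to a suitable ergodic component, we may assume that $\nu$ is ergodic. Let $\mathcal P_n$ consist of the images on the $n\times n$ window of those tilings in the support of $\nu$ that have at least $\nu(\gamma)n^2/2$ occurrences of $\gamma$ in the window. By the ergodic theorem $\mu(\mathcal P_n)\to1$, so \eqref{eq:typical} applies.

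In such a tiling, at least $\nu(\gamma)n^2/(2N^2)$ occurrences have their corners in one class modulo $N\Z^2$. They are disjoint. Take this class as the label, and take new fillings with image $P^*$. The pattern $P^*$ did not occur before, so the refilled squares are exactly the squares of this class that show $P^*$. Lemma~\ref{l:exchange} gives $h(X)>h(\mu)$, a contradiction.

If $\gamma$ has two outputs, we can choose between them independently in $\Omega(n^2)$ disjoint squares of one tiling of the window. Then $h(X)>0$.
\end{proof}

The next statement is a form of the leftover hash lemma \cite{ill}. We use it in the spirit of Nisan and Zuckerman \cite{nz}, against an observer who holds only a fraction of the bits of a source.

\begin{lemma}\label{l:hash}
To each linear map $\Lambda:\mathbb F_2^{\,d}\to\mathbb F_2^{\,e}$ assign a set $\Phi_\Lambda\subseteq\mathbb F_2^{\,e}$. If the average size of these sets is at most $2^{e-1}$, then at most $2^e$ vectors $z$ satisfy $\Lambda z\in\Phi_\Lambda$ for all $\Lambda$.
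\end{lemma}
\begin{proof}
Let $S$ be the set of such vectors, and assume that it is non-empty. Choose $\Lambda$ and $z,z'\in S$ uniformly and independently. By the inequalities of Cauchy--Schwarz and Jensen,
\[
\frac1{|S|}+2^{-e}\ \ge\ \Pr[\Lambda z=\Lambda z']\ \ge\ \mathbb E\,\frac1{|\Phi_\Lambda|}\ \ge\ 2\cdot2^{-e}.\qedhere
\]
\end{proof}

The last lemma says that local rules can enforce spot checks at all scales at once. We first describe their geometry.

\begin{notation}\label{n:frame}
Fix an integer $\kappa\ge1$ and define the following powers of two:
\[
m_1=16,\qquad G_k=2^{\kappa m_k+1},\qquad L_k=m_kG_k,\qquad m_{k+1}=2L_k .
\]
We omit the index $k$ when it is fixed. A \emph{frame} is a pair $(\alpha_1,\alpha_2)$ of $2$-adic integers. It gives the site $(i,j)$ the \emph{coordinates} $(i+\alpha_1,j+\alpha_2)$.

A \emph{cell of level $k$} is an $L\times L$ square whose lower left site has both coordinates divisible by $L$. If the second coordinate is $JL$, the \emph{number} of the cell is $J\bmod 2^{m^3}$.

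A \emph{line of level $k$} is a row or a column whose coordinate is $m/2$ modulo $m$. A cell is crossed by $G$ vertical and $G$ horizontal lines of its own level, which we index from $0$ to $G-1$. Vertical line $u$ and horizontal line $v$ meet at the \emph{node} $(u,v)$. The \emph{horizontal segment} $(u,v)$ consists of the $m$ consecutive sites that start at this node and go right. The \emph{vertical segment} $(u,v)$ consists of the $m$ sites that start there and go up. These segments are \emph{central} if $G/4\le u,v\le3G/4$.
\end{notation}

\begin{definition}\label{d:inspection}
Let $y$ be a configuration over a finite alphabet $\Delta$, and fix a frame. A \emph{report} on a cell lists three horizontal and two vertical central segments of the cell, by their indices, together with the five words that $y$ shows on them. An \emph{inspection rule} is a multi-tape Turing machine that receives $m$, a cell number and a report, and accepts or rejects in $O(2^{\kappa m})$ steps. We say that $y$ \emph{passes} in the frame if every cell of every level has an accepted report.
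\end{definition}

\begin{lemma}\label{l:inspection}
For every $\kappa$, $\Delta$ and inspection rule, the configurations that pass in at least one frame form a sofic shift (possibly empty).
\end{lemma}

The proof is given in Appendix~\ref{a:inspection}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\mathcal F$ be an enumerable family of forbidden patterns defining $Y$, and let $\mathcal F_m$ be the part enumerated in $m$ steps. Call a contour of size $m$ \emph{clean} if none of its outputs contains a pattern from $\mathcal F_m$.

We can decide whether a contour is clean in time $2^{2cm}\poly(m)$. Indeed, fix a pattern of $\mathcal F_m$ and a position for it, and scan the square site by site. At each step keep the list of colorings of the current frontier that can be reached by a partial filling consistent with this occurrence. The list has at most $2^{c(m+1)}$ entries and can be updated in time quadratic in its length.

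Put $\kappa=3c$ and $b=30c$. Group the bits in Theorem~\ref{th:levin} into letters of $\{0,1\}^b$. For a suitable $n_0$, we obtain a non-empty set $E$ of all sequences over $\{0,1\}^b$ in which
\begin{equation}\label{eq:complex}
\text{every factor of length $n\ge n_0$ has complexity at least } 0.9\,bn=27cn .
\end{equation}
The words of small complexity can be enumerated, so $E$ is an effective shift. We regard a pair $(t,a)\in\Omega\times E$ as the configuration $(i,j)\mapsto(t(i,j),a_i)$ over $\Delta=\tau\times\{0,1\}^b$.

\smallskip
\noindent\emph{The inspection rule.} Put $g=\kappa m$ and $\ell=g+2gbm$. On the finitely many levels with $\ell>m^3$ we accept every report. On the other levels we read the cell number modulo $2^\ell$ as a pair $(s,\Lambda)$, where $0\le s<2^g$ and $\Lambda:\mathbb F_2^{\,bm}\to\mathbb F_2^{\,2g}$ is linear.

The \emph{targets} of a cell are the $m\times m$ squares whose lower left site is a node $(u,v)$ with $G/4\le u,v<3G/4$. They are disjoint, and there are $2^{2g}$ of them. We identify them with the vectors of $\mathbb F_2^{\,2g}$. The \emph{key} of the cell is the word $z\in\mathbb F_2^{\,bm}$ that $a$ shows on the horizontal segment $(G/4+s,G/4)$. The \emph{inspected target} is $\Lambda z$.

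The rule requires the first segment of the report to be the one carrying the key, and computes the inspected target $(u,v)$. It requires the other four segments to be the horizontal segments $(u,v)$, $(u,v+1)$ and the vertical segments $(u,v)$, $(u+1,v)$. The bottom colors on the first two and the left colors on the last two form the contour of the target. The rule accepts if this contour is clean. It runs in time $O(2^{\kappa m})$.

Thus $(t,a)$ passes in a frame if and only if all inspected targets have clean contours. Observe that the positions of the inspected targets depend only on $a$ and the frame. Let
\[
Z=\{\pi(t)\ :\ (t,a)\in\Omega\times E\text{ passes in some frame}\}.
\]
Then $Z\subseteq X$, and $Z$ is sofic by Theorem~\ref{th:columns} and Lemma~\ref{l:inspection}.

\begin{claim}\label{cl:complete}
Every measure of maximal entropy of $Y$ is carried by $Z$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:complete}]
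Such a measure has entropy $h(X)$. Lift it to a measure $\nu$ on $\Omega$. In $\nu$-almost every tiling $t$, all contours have positive probability. By Lemma~\ref{l:saturation} their outputs are admissible in $Y$, so these contours are clean. Hence $(t,a)$ passes for every $a\in E$ and every frame.
\end{proof}

Now fix $w\in\mathcal F$ and a level $k$, and put $N=2^\ell L$. In a given frame, call an $N\times N$ square \emph{aligned} if the coordinates of its lower left site are divisible by $N$. It consists of $2^\ell\times2^\ell$ cells of level $k$ and contains $N^2/(4m^2)$ targets. Here and below we consider only targets of level $k$. Call the square \emph{rich} for a tiling $t$ if fewer than one tenth of its targets are $w$-free in $\pi(t)$.

\begin{claim}\label{cl:rich}
The following holds for all large $k$, all $(t,a)\in\Omega\times E$ and all frames. The contour of every rich square has an output in which some inspected target contains $w$.
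\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:rich}]
Let $Q$ be a rich square with contour $\gamma$. Call a target in $Q$ \emph{safe} if it is $w$-free in every output of $\gamma$. Fewer than one tenth of the targets are safe, and the set of safe targets can be computed from $\gamma$, $w$ and $k$. Suppose that all inspected targets in $Q$ are safe. We will compress the word that $a$ shows on the $N$ columns of $Q$.

Let $I$ range over the $2^\ell$ columns of cells in $Q$. In each of them, every pair $(s,\Lambda)$ belongs to exactly one cell. Write $\Phi_{I,s,\Lambda}$ for the set of safe targets of this cell. Its key $z_{I,s}$ does not depend on $\Lambda$, because $a$ is constant along columns. By assumption,
\[
\Lambda z_{I,s}\in\Phi_{I,s,\Lambda}\quad\text{for all }\Lambda .
\]
There are $2^{\ell+g}=N/(2m)$ pairs $(I,s)$, and their keys occupy half of the columns of $Q$. Call $(I,s)$ \emph{good} if the average of $|\Phi_{I,s,\Lambda}|$ over $\Lambda$ is at most $2^{2g-1}$. By Markov's inequality, at most one fifth of the pairs are not good. For a good pair, Lemma~\ref{l:hash} places $z_{I,s}$ in a list of at most $2^{2g}$ vectors. The good pairs and their lists can be computed from $\gamma$, $w$ and $k$.

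So the word is determined by the following data:
\begin{itemize}
\item $w$ and $k$, in self-delimiting form ($O(\log N)$ bits, since $w$ is fixed);
\item the contour $\gamma$ ($4cN$ bits);
\item the letters outside the keys ($bN/2=15cN$ bits);
\item the keys of the pairs that are not good (at most $bN/10=3cN$ bits);
\item the positions of the other keys in their lists (at most $2g\cdot N/(2m)=3cN$ bits).
\end{itemize}
Its complexity is at most $25cN+O(\log N)$. For large $k$ this contradicts \eqref{eq:complex}.
\end{proof}

\begin{claim}\label{cl:drop}
If an ergodic measure $\mu$ on $Z$ gives positive probability to some $w\in\mathcal F$, then $h(\mu)<h(X)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:drop}]
By ergodicity there is an $r$ such that an $r\times r$ square is $w$-free with probability less than $1/640$. Choose a level $k$ that is large enough for Claim~\ref{cl:rich} and satisfies $m\ge2r$, $\ell\le m^3$ and $w\in\mathcal F_m$. Let $\mathcal P_n$ be the set of $n\times n$ patterns admissible in $Z$ that have fewer than $n^2/640$ $w$-free subsquares of size $r\times r$. The ergodic theorem gives $\mu(\mathcal P_n)\to1$, so \eqref{eq:typical} applies.

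For each $P\in\mathcal P_n$ choose a pair $(t,a)$ and a frame in which it passes, such that $\pi(t)$ extends $P$. A $w$-free target contains at least $m^2/4$ subsquares of size $r\times r$. So an aligned square that is not rich contains at least
\[
\frac1{10}\cdot\frac{N^2}{4m^2}\cdot\frac{m^2}4=\frac{N^2}{160}
\]
such $w$-free subsquares. Hence at most $(n/N)^2/4$ of the aligned squares in the window are not rich. For large $n$, at least $(n/N)^2/2$ of them are rich. In each rich square take the new filling provided by Claim~\ref{cl:rich}.

Let the label consist of the frame modulo $N$ and the letters of $a$ on the $n$ columns of the window. It takes at most $N^22^{bn}$ values, and it determines the aligned squares in the window and their inspected targets. Before refilling, all inspected targets are $w$-free, since their contours are clean. So the refilled squares are exactly the aligned squares in which an inspected target contains $w$. The claim follows from Lemma~\ref{l:exchange}.
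\end{proof}

By Claim~\ref{cl:complete}, $h(Z)=h(X)$, and every measure of maximal entropy of $Y$ is one of $Z$. Conversely, take a measure of maximal entropy of $Z$. Almost all its ergodic components have entropy $h(X)$, so by Claim~\ref{cl:drop} they are carried by $Y$. This proves the first assertion.

Now let $h(X)=0$. Change the rule so that it accepts whenever \emph{some} output of the contour is $w$-free at a given position, for each $w\in\mathcal F_m$ and each position of $w$ in the square. In other words, it rejects only if all outputs share one occurrence of a pattern of $\mathcal F_m$. The same scan decides this, by testing for each site of the occurrence whether some filling gives a different letter there. The resulting sofic shift $Z'\subseteq X$ contains $Y$ and $Z$. Lift any measure on $Z'$ to the shift of pairs $(t,a)$ that pass the new rule. By Lemma~\ref{l:saturation}, in almost every $t$ each contour has a single output, and then the two rules agree. So $Z'$ and $Z$ carry the same measures, and we may replace $Z$ by $Z'$.
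\end{proof}

\section{Real-time decompressors}\label{s:decompressors}

\subsection{A necessary and sufficient condition}

A tile set can be viewed as a nondeterministic parallel machine. Given a contour of size $n$, a row of $n$ processors prints an $n\times n$ pattern in $n$ steps, one row at each step.

\begin{definition}
A \emph{real-time decompressor} is a finite tile set $\tau$ with a map $\pi:\tau\to A$. Its \emph{programs} are the contours, and its \emph{outputs} are the outputs of the contours.
\end{definition}

As usual for Kolmogorov complexity, a decompressor that prints the patterns of a shift may print other patterns too. Only their number matters.

\begin{theorem}\label{th:criterion}
For an effective shift $Y$ on $\Z^2$ with entropy $h$, the following are equivalent:
\begin{itemize}
\item[(i)] $Y$ is sofic in measure;
\item[(ii)] some real-time decompressor has at most $2^{(h+o(1))n^2}$ outputs of size $n\times n$, and all typical square patterns of $Y$ are among its outputs.
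\end{itemize}
If $h=0$, they are also equivalent to the following:
\begin{itemize}
\item[(iii)] some real-time decompressor has at most $2^{o(n^2)}$ outputs on each program of size $n$, and every typical square pattern of $Y$ is the only output of some program.
\end{itemize}
Under (iii), the typical $n\times n$ patterns $P$ satisfy $\CK^{T(n)}(P)=O(n)$ for some $T(n)=2^{O(n^2)}$.
\end{theorem}
\begin{proof}
Assume (i), and let $Z=\pi(\Omega)$ have the same measures of maximal entropy as $Y$. Then $h(Z)=h$, and every typical square pattern is an output of the corresponding decompressor. Fix $m$. By compactness there is an $r$ such that, in any filling, each $m\times m$ subsquare at distance at least $r$ from the boundary extends to a tiling of the plane. So there are at most $p_Z(m)^{(n/m)^2}|A|^{4(r+m)n}$ outputs of size $n\times n$. Letting $n$ and then $m$ tend to infinity, we get (ii).

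Suppose in addition that $h=0$. Let $P$ be a square pattern of positive probability under a measure on $Y$, and lift this measure to $\Omega$. Then $P$ is an output of a contour of positive probability. By Lemma~\ref{l:saturation} it is the only output, which gives (iii).

There are at most $2^{4cn}$ programs of size $n$, so (iii) implies (ii). Under (iii) we recover $P$ from its program by an exhaustive search for a filling, which gives the bound on $\CK^{T(n)}$.

Finally, assume (ii). Let $X$ be the image of the set of tilings of the plane by the tiles of the decompressor. Then $h(X)\le h$. By compactness, $X$ contains the support of every measure of maximal entropy of $Y$. So $X\cap Y$ is an effective subshift of $X$ of entropy $h=h(X)$, with the same measures of maximal entropy as $Y$. Theorem~\ref{th:main} gives (i).
\end{proof}

The last assertion of the theorem shows that the shift of Example~\ref{ex:deep} is not sofic in measure. In the positive direction we get a test that mentions no hidden symbols.

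\begin{corollary}\label{c:deterministic}
An effective shift $Y$ on $\Z^2$ is sofic in measure if finitely many of its forbidden patterns already define a shift of entropy $h(Y)$. In particular, suppose that for some finite set $V$ of lexicographically negative vectors, the letter $x(0)$ is a function of $x|_V$ for $x\in Y$. Then the conclusions of Corollary~\ref{c:zero} hold for $Y$.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{th:main} for an SFT $X$. For the second, let $X$ be the SFT of all configurations that obey the given function at every site. An $n\times n$ pattern of $X$ is determined, in lexicographic order, by the $O(n)$ letters near its boundary. So $h(X)=0$.
\end{proof}

After exchanging the axes, this applies to Example~\ref{ex:ca}. We can also say which measures are forced by local rules.

\begin{corollary}
A measure on $A^{\Z^2}$ is the only invariant measure of a sofic shift if and only if it is the only invariant measure of an effective shift and is carried by a sofic shift of zero entropy.
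\end{corollary}
\begin{proof}
For the ``if'' part, apply Corollary~\ref{c:zero} to the intersection of the two shifts. For the converse, recall that every sofic shift on $\Z^2$ has a configuration whose $n\times n$ patterns have complexity $O(n)$; see \cite{dls} or \cite[Theorem~3]{dr}. Its orbit closure carries a measure of zero entropy. So a sofic shift with only one invariant measure has zero entropy, and it is effective.
\end{proof}

\subsection{The limits of the main theorem}

First we show that Theorem~\ref{th:main} cannot give exact soficness, even for zero entropy.

\begin{example}[a sparse mirror]\label{ex:null}
In a configuration of $X$ some columns and some rows are marked. Any $n$ consecutive columns include at most $4n^{2/3}$ marked ones, and the same holds for rows. At most one row is red. Each site carries a bit, which is arbitrary where a marked row meets a marked column and is $0$ elsewhere. By Theorem~\ref{th:columns} the shift $X$ is sofic. It has zero entropy, since $\log p_X(n)=O(n^{4/3})$.

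Let $Y\subseteq X$ be the effective subshift in which the bits are symmetric about the red row, if there is one. Make row $0$ red, and mark the rows and columns $\pm\lceil i^{3/2}\rceil$ for $i\ge1$. The square $\{1,\ldots,n\}^2$ then contains $\Omega(n^{4/3})$ bits that can be chosen freely. If $Y$ were the image of a set of tilings, two different choices would share a contour. Exchanging their fillings would break the symmetry. So $Y$ is not sofic, although it is sofic in measure by Theorem~\ref{th:main}.
\end{example}

The assumption $h(Y)=h(X)$ cannot be dropped for any $X$ of positive entropy.

\begin{theorem}\label{th:dichotomy}
Let $X$ be a sofic shift on $\Z^2$. All effective subshifts of $X$ are sofic in measure if and only if $h(X)=0$.
\end{theorem}

One direction is contained in Theorem~\ref{th:main}. For the other, we intersect $X$ with a shift defined by an upper bound on time-bounded complexity, of the kind introduced in \cite{dr}. The proof is in Appendix~\ref{a:dichotomy}.

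\section{Conclusion}

For the measures of maximal entropy of an effective shift on $\Z^2$, the lack of an efficient compression is the only obstacle to soficness. Once a tile set generates the typical patterns at the right rate, all remaining computable constraints can be enforced by spot checks, however slowly they are enumerated. Our method leaves errors on a set of density zero. In Example~\ref{ex:null} such errors are unavoidable, but there $\log p_X(n)$ grows faster than the length of the contour.

\begin{problem*}
Let $X$ be a sofic shift on $\Z^2$ with $\log p_X(n)=O(n^{\alpha})$ for some $\alpha<1$. Is every effective subshift of $X$ sofic?
\end{problem*}

\appendix

\section{Proof of Lemma~\ref{l:inspection}}\label{a:inspection}

We superimpose several auxiliary layers on $y$. Those of Stage~1 range over sofic shifts, and all further constraints are local. So the projection to the $y$-layer is sofic. We show that it consists exactly of the configurations that pass in some frame.

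As in Robinson's construction \cite{robinson}, each level computes on its own sparse grid. The difficulty is reading a segment. It holds $m$ letters, while the line through it carries a bounded number of bits. Separate wires for every level would need an infinite alphabet. Instead, all levels share one set of wires: a cell borrows some of them and later restores their contents. This idea comes from catalytic computation \cite{catalytic}.

\medskip
\noindent\underline{Stage 1: the frame.}
Let $\val$ be the $2$-adic valuation. Consider the substitution on triples of bits $(e_1,e_2,e_3)$ that puts at position $(i,j)\in\{0,1\}^2$ the triple
\[
\big((1-i)(1-e_1),\ (1-j)(1-e_2),\ e_3'\big),\qquad
e_3'=\begin{cases}e_3&\text{if }i=j=0,\\ 1&\text{if }i=j=1,\\ 0&\text{otherwise.}\end{cases}
\]
The first layer ranges over the sofic shift given by Theorem~\ref{th:mozes}. A chain of preimages fixes nested grids of $2^r\times2^r$ blocks, that is, a frame. By compactness every frame arises. Induction on the valuations shows that at a site with coordinates $(z_1,z_2)$:
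\begin{itemize}
\item $e_1=\val(z_1)\bmod2$ if $z_1\ne0$, and $e_2=\val(z_2)\bmod2$ if $z_2\ne0$;
\item unless $z_1=z_2=0$, we have $e_3=1$ if and only if $\val(z_1)=\val(z_2)$.
\end{itemize}

The \emph{mark} of a non-zero coordinate $z$ records $\val(z)\bmod 2$ and whether $z$ is the coordinate of a line. For a line it also records whether this is the first or the last line in the cells of its level. Finally, for the line of index $v<m^3$ it records digit $v$ of the number of the cells crossed by the row with coordinate $z$. (Note that $m^3\le G$.)

Consider the sequences of marks of $(i+\alpha)_{i\in\Z}$ for all $2$-adic $\alpha$, with an arbitrary mark at the coordinate $0$. They form a shift on $\Z$. The mark of $z$ depends only on $z$ modulo a power of two that is computable from $\val(z)$. By compactness, a word is not admissible if and only if, for some $r$, it is ruled out for every residue of $\alpha$ modulo $2^r$. So this shift is effective.

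By Theorem~\ref{th:columns} we can add one layer of column marks and one of row marks. We require their parities to agree with $e_1$ and $e_2$. This forces all three layers to use the same frame. Indeed, if $\val(\alpha-\alpha')=r<\infty$, there is an $i$ with $\val(i+\alpha)=r+1$, and then $\val(i+\alpha')=r$.

Now every line is marked, and its nodes are exactly its sites with $e_3=1$. Each row or column belongs to at most one level. So with a finite alphabet we can send a bounded signal from each node to the next one, on all levels at once. A row or a column with coordinate $0$ may be marked falsely. It creates no node on a true line, and it will play no role below.

\medskip
\noindent\underline{Stage 2: a device that reads a segment.}
We describe a device for one horizontal segment. We install three independent copies of it, and two more with rows and columns exchanged.

Each horizontal line carries an \emph{instruction}, which is \emph{idle}, \emph{test}, or $\mathit{shift}(\delta,\delta')$ with $\delta,\delta'\in\Delta$. Each vertical line carries a bit that says whether it is \emph{selected}. These data are constant along the line, except that they may change at its first node in each cell of its level. A horizontal segment is \emph{live} if the vertical line through its starting node is selected. This flag is copied from the node along the segment. Sites in rows that are not marked as lines are never live.

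Every site holds two letters $\rin(i,j),\rout(i,j)\in\Delta$, and $\rin(i,j+1)=\rout(i,j)$. We call this layer the \emph{register}. We require $\rout=\rin$ at every site, except on a live segment with a shift instruction. On live segments the instructions have the following effect.
\begin{itemize}
\item \emph{Test} requires $\rin=y$ at every site of the segment.
\item $\mathit{Shift}(\delta,\delta')$ requires $\rin=\delta$ at the first site, $\rout=\delta'$ at the last site, and $\rout(i,j)=\rin(i+1,j)$ at every site but the last.
\end{itemize}
So a shift turns an incoming word $\delta d_2\ldots d_m$ into $d_2\ldots d_m\delta'$. These rules are local, since the last site of a segment is the one just before a node.

We say that a device \emph{follows the protocol} in a cell if the following holds for some central segment $(u,v)$ and some words $d,f\in\Delta^m$. Only vertical line $u$ is selected. The horizontal lines $v-m,\ldots,v+m$ carry, in this order,
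\begin{equation}\label{eq:protocol}
\mathit{shift}(d_1,f_1),\ldots,\mathit{shift}(d_m,f_m),\quad\mathit{test},\quad\mathit{shift}(f_1,d_1),\ldots,\mathit{shift}(f_m,d_m),
\end{equation}
and the other horizontal lines are idle. These lines exist because $G/4>m$. In this case the device \emph{claims} that the segment $(u,v)$ shows the word $f$.

\medskip
\noindent\underline{Stage 3: the computation in a cell.}
In each cell we enforce the following condition: all five devices follow the protocol, and the inspection rule accepts the report formed by their claims.

The nodes of a cell form a $G\times G$ grid with a recognizable border. Using signals between neighboring nodes, we can impose any fixed set of local rules on this grid. Local rules mark its diagonal, and at the diagonal node $(v,v)$ they copy the data of horizontal line $v$ to vertical line $v$. The bottom row of nodes then holds a word of length $G$ that lists all instructions, all selection bits, and the digits of the cell number.

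A multi-tape machine verifies our condition on this word in $O(G)$ steps. It finds $G$, and hence $m$, with a binary counter. In a bounded number of passes it finds the indices of the segments and copies out the $O(m^3)$ relevant letters. It checks \eqref{eq:protocol} in time $\poly(m)$ and runs the inspection rule.

This computation fits in the grid. Represent each tape by two stacks, written along a row of nodes with their tops at the left end. One step pushes, pops or keeps each stack. The operations are announced along the whole row, so the next row is determined by local rules. By enlarging the alphabet, we let each node hold a constant number of stack letters and each row perform a constant number of steps. We require acceptance by the top row. These rules are the same for all levels.

\medskip
\noindent\underline{Stage 4: the claims are true.}
Take a configuration that satisfies all the rules, and put $L_0=m_1/2$. We prove by induction on $k\ge0$ that
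\begin{equation}\label{eq:transparent}
\rout(i,j)=\rin(i,j+L_k)\quad\text{for all $i$, whenever the coordinate of row $j$ is divisible by $L_k$.}
\end{equation}
For $k=0$ there are no lines strictly between the two rows. For $k\ge1$, consider the rows strictly between them whose coordinates are divisible by $L_{k-1}=m_k/2$. By induction, the register passes unchanged from each multiple of $L_{k-1}$ to the next. None of these rows is a line of lower level, because such lines have coordinates not divisible by $L_{k-1}$. None is a line of higher level or has coordinate $0$, because those coordinates are divisible by $L_k$.

So only the live segments of level $k$ affect the register, and in each cell they follow \eqref{eq:protocol}. The first $m$ shifts force the incoming word to be $d$ and replace it by $f$. The test forces $y$ to show $f$ on the segment $(u,v)$. The last $m$ shifts restore $d$. This proves \eqref{eq:transparent}, and it shows that every claim is true. Hence $y$ passes in the frame.

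\medskip
\noindent\underline{Stage 5: the layers exist.}
Conversely, suppose that $y$ passes in a frame, and choose an accepted report in every cell. Take the layers of Stage~1 for this frame, and do not mark the coordinate $0$ as a line.

Fix $K$, and let all lines of levels above $K$ be idle and unselected. For each horizontal device, set the register to a constant letter on the rows with coordinate divisible by $L_K$. In each cell of level $K$ we now know the incoming word $d$ on the columns of the reported segment. Let $f$ be the word shown by $y$ on this segment, and assign the instructions \eqref{eq:protocol}. This defines the register on all rows with coordinate divisible by $L_{K-1}$, in agreement with \eqref{eq:transparent} for $K-1$. Continue in the same way down to level $1$, and treat the vertical devices symmetrically.

All rules now hold, except those of Stage~3 on lines of levels above $K$. Any finite window meets no such line when $K$ is large. So a limit point of these configurations satisfies all the rules. \qed

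\section{Proof of Theorem~\ref{th:dichotomy}}\label{a:dichotomy}

Let $X=\pi(\Omega)$ have entropy $h>0$. We construct an effective subshift of zero entropy that has too many typical patterns.

\medskip
\noindent\underline{Stage 1: many ambiguous blocks.}
Fix an integer $q\ge8c/h$. Cut a square of side $Mq$, where $M$ is a power of two, into $M^2$ \emph{blocks} of size $q\times q$. In a tiling, call a block \emph{ambiguous} if its contour has at least two outputs. Let $\rho_MM^2$ be the largest number of ambiguous blocks over all tilings in $\Omega$. The image of the square is determined by the contours of all blocks and the letters in the ambiguous ones. Therefore
\[
hq^2M^2\le\log p_X(Mq)\le4cqM^2+\rho_MM^2q^2\log|A| ,
\]
and so $\rho_M\ge\rho:=h/(2\log|A|)$.

\medskip
\noindent\underline{Stage 2: a simple tiling with many ambiguous blocks.}
We adapt the recursive construction of \cite{dls}. Keep the outer contour of a tiling that attains $\rho_M$. Among the colorings of the two midlines that permit a filling with the largest number of ambiguous blocks, choose the lexicographically first. Repeat this in the four quarters, and so on. In each block take the lexicographically first filling.

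The result $t_M$ has at least $\rho M^2$ ambiguous blocks, and each dyadic square of blocks can be computed from its contour. Any $n\times n$ window is covered by at most four such squares of side $O(n)$. So $O(n)$ bits describe $t_M$ on all blocks that meet the window.

\medskip
\noindent\underline{Stage 3: planting random bits.}
Choose independent uniformly distributed $2$-adic integers $\beta_1,\beta_2$. Say that the block with indices $(i,j)$ has \emph{rank} $k\ge1$ if $\val(i+\beta_1)=\val(j+\beta_2)=k$. This happens with probability $4^{-k-1}$. For every $k$ and every pair of residues modulo $16^k$, toss an independent fair coin. A block of rank $k$ receives the bit indexed by $k$ and the residues of $(i+\beta_1,j+\beta_2)$. Blocks without a rank receive $0$.

For every contour of size $q$ with at least two outputs, fix two fillings with different images. In each ambiguous block of $t_M$, use the one named by its bit. Let $x_M$ be the image of the resulting tiling. It is admissible in $X$.

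The bits in any $n\times n$ array of blocks have a description of length $O(n^{3/2})$. Indeed, let $k_1$ be least with $16^{k_1}>n$. We give the offsets of the array modulo $16^{k_1}$, which takes $O(\log n)$ bits. For each $k<k_1$ we list all $2^{6k-2}$ bits used by rank $k$, which takes $O(n^{3/2})$ bits in total. The blocks of higher rank lie on a lattice of step $2^{k_1}>n^{1/4}$, and we list the $O(n^{3/2})$ bits on this lattice.

Together with Stage~2, this gives a constant $K$ and a computable function $T$, independent of $M$ and of the random choices, such that
\begin{equation}\label{eq:bound}
\CK^{T(n)}(P)\le Kn^{3/2}
\end{equation}
for all $n$ and all $n\times n$ patterns $P$ in $x_M$.

\medskip
\noindent\underline{Stage 4: the subshift.}
Let $Y$ consist of the configurations of $X$ all of whose square patterns satisfy \eqref{eq:bound}. This condition is decidable, so $Y$ is effective. Also $h(Y)=0$. Consider the distribution of $x_M$ seen from a uniformly random site, and let $\mu$ be a limit point as $M\to\infty$. It is an invariant measure carried by $Y$, and hence a measure of maximal entropy of $Y$.

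Fix $k$ and put $n=q(16^k+1)$. The $n\times n$ window with its lower left corner at the random site contains a $16^k\times16^k$ array of whole blocks, which starts at the next block up and to the right. The expected number of ambiguous blocks of rank $k$ in this array is at least
\[
(\rho-o(1))\,16^{2k}\,4^{-k-1}\qquad(M\to\infty).
\]
Given the site and $\beta_1,\beta_2$, these blocks carry independent fair bits, which can be read from the window. Conditioning does not increase entropy. So the Shannon entropy of the $n\times n$ pattern under $\mu$ is at least $\rho\,2^{6k-2}=\Omega(n^{3/2})$.

Thus $Y$ has $2^{\Omega(n^{3/2})}$ typical $n\times n$ patterns for infinitely many $n$. By Theorem~\ref{th:criterion}(iii), an effective shift of zero entropy that is sofic in measure has only $2^{O(n)}$ of them. So $Y$ is not sofic in measure. \qed

\end{document}
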